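\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Extremal Singular Value Events of Two Correlated Rectangular Gaussian Matrices and Their Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider two jointly Gaussian complex $m\times n$ matrices, $2\le m\le n$, with i.i.d.\ standard entries and entrywise correlation $\rho$. We study how persistent an event determined by the singular values can be. Put $\Lambda=(m^2n\log^2(2n/m))^{1/3}$, and let $n$ exceed an absolute constant. Among all such events of a given probability between $e^{-c\Lambda}$ and $1-e^{-c\Lambda}$, a threshold on the Frobenius norm has the least Gaussian perimeter. Only the constant $c$ can be improved: below probability $e^{-C\Lambda}$, a threshold on the largest singular value does better. For outage events, which are preserved when singular values decrease, the largest amount by which a joint probability of the two matrices can exceed that of Frobenius balls lies between $e^{-C\Lambda}$ and $e^{-c\Lambda}$. For arbitrary singular value events and all $2\le m\le n$, Borell's inequality holds with $|\rho|^2$ in place of $|\rho|$, up to $O((mn)^{-1/2})$. These results give a sharp lower bound on level crossing rates in large multiple-input multiple-output (MIMO) fading channels.
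\end{abstract}

\section{Introduction}
Most performance measures of a MIMO link are functions of the singular values of the channel matrix, so their time variation is governed by the joint singular value distribution of two correlated Gaussian matrices. Wang and Abdi \cite{WA} found this distribution and computed from it the correlation coefficient of the eigen-channels. Joint distributions, level crossing rates and fade durations of the extreme eigen-channels were later obtained in \cite{LM}. Such calculations treat one statistic at a time. Here we ask how much persistence can be gained by the best possible choice of statistic.

Without any restriction on the events, Borell's theorem \cite{Bor} gives the answer: half-spaces are optimal, and as $|\rho|\to1$ this becomes the Gaussian isoperimetric inequality. Half-spaces, however, are not determined by singular values. The closest earlier work concerns the larger class of origin-symmetric sets, a problem raised by Barthe \cite{Bar}. There, complements of slabs are optimal at small probability \cite{BJ}, round cylinders are the expected minimizers in general \cite{Hei}, and recent progress appears in \cite{BCJ,Mil}. A ball in $\mathbb R^D$ of squared radius above $D+1$ is not even a local minimizer among symmetric sets \cite{LaM}. Hence results for that class cannot show that balls are optimal throughout the range considered here.

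We show that, for large $n$, the repulsion of singular values makes the Frobenius ball or its complement exactly optimal down to probability $e^{-c\Lambda}$ (Theorem \ref{th:iso}), and that this fails below $e^{-C\Lambda}$ (Theorem \ref{th:ex}). The scale $\Lambda$ is of order $n$ for square matrices and of order $(n\log^2n)^{1/3}$ for fixed $m$. Theorem \ref{th:joint} gives the consequences for two matrices. As far as we know, these results are new. We use Klartag's needle decomposition \cite{Kla}, a variant of Bobkov's functional inequality \cite{Bob97} proved by the method of Bakry and Ledoux \cite{BL}, slicing as in \cite{BM}, and a parabolic comparison in the spirit of \cite{Bor}.

Section \ref{sec:prob} formulates the problem. Sections \ref{sec:rad} and \ref{sec:ang} treat the norm and the direction of the matrix. They are combined in section \ref{sec:iso}, and section \ref{sec:joint} returns to two matrices. The MIMO application is in section \ref{sec:app}, and section \ref{sec:con} concludes.

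{\it Notation}: $|\cdot|$ is the Euclidean (Frobenius) norm, or the length of a subset of $(0,1)$. $\Phi$ is the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The letters $c,C,n_0$ denote positive absolute constants that may change from line to line. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in $2\le m\le n$, unless another limit is indicated.

\section{Problem Description}\label{sec:prob}
Let $\mathbf H,\mathbf G$ be jointly circular Gaussian $m\times n$ matrices, each with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and let $\E[h_{ij}g_{pq}^\star]=\rho\,\delta_{ip}\delta_{jq}$ with $|\rho|<1$. We assume $2\le m\le n$ and put
\[
\nu=n-m,\quad D=2mn,\quad \ell=\log\frac{2n}m,\quad \Lambda=(m^2n\ell^2)^{1/3},\quad \eps=\Big(\frac{m\ell}n\Big)^{1/3}.
\]
We will often use the elementary relations
\begin{equation}\label{eq:scales}
\eps\Lambda=m\ell\ge\log 2n,\qquad \eps^2=\Lambda/n,\qquad n^{-1/3}\le\eps\le1,\qquad n^{1/3}\le\Lambda\le n .
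\end{equation}

The matrices $\mathbf X=\sqrt2\,\mathbf H$ and $\mathbf Y=\sqrt2\,\mathbf G$ have the standard Gaussian law $\gamma$ on $\mathbb R^D$. The singular values $s_1>\dots>s_m>0$ of $\mathbf X$ have density proportional to $e^{-|\mathbf s|^2/2+\Psi(\mathbf s)}$, where
\begin{equation}\label{eq:Psi}
\Psi(\mathbf s)=(2\nu+1)\sum_k\log s_k+2\sum_{k<l}\log(s_k^2-s_l^2).
\end{equation}
Each $s_k$, and also $|\mathbf X|$, is a $1$-Lipschitz function of $\mathbf X$. So it has variance at most $1$, and deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. Also $|\E s_k-\sqrt{2n}|\le C\sqrt m$, by the net argument of \cite[Theorem 5.39]{Ver}.

A \emph{singular value event} is a Borel set $A$ of matrices that is invariant under left and right multiplication by unitary matrices. It is an \emph{outage event} if, in addition, its indicator is nonincreasing in each singular value. We write $\Per(A)$ for the Gaussian perimeter, that is, the total variation of $1_A$ with respect to $\gamma$. For a smooth set this is the integral of the Gaussian density over $\partial A$.

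The phase of $\rho$ does not affect singular values. With $|\rho|=e^{-t}$ and $P_t$ the Ornstein--Uhlenbeck semigroup, singular value events therefore satisfy
\[
\PP(\mathbf X\in A,\mathbf Y\in B)=\int_AP_t1_B\,d\gamma .
\]
We want to maximize this probability, and to minimize $\Per(A)$, when the probabilities of the events are given.

\begin{lemma}\label{lem:mono}
If $B$ is an outage event, then $P_t1_B$ is nonincreasing in each singular value.
\end{lemma}
\begin{proof}
The singular values of the Ornstein--Uhlenbeck process solve $d\mathbf s=(\nabla\Psi(\mathbf s)-\mathbf s)dt+\sqrt2\,d\mathbf w$ and stay in the convex set $s_1>\dots>s_m>0$ \cite{KO}. For $k\ne l$ we have $\partial_k\partial_l\Psi=2(s_k-s_l)^{-2}-2(s_k+s_l)^{-2}\ge0$. The difference of two solutions with the same noise thus solves a linear differential equation with nonnegative off-diagonal coefficients. Hence the coordinatewise order is preserved.
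\end{proof}

\section{The Frobenius Norm}\label{sec:rad}
Let $\chi=e^{-V}$ be the density of $|\mathbf X|$, so that $V'(r)=r-(D-1)/r$. Put $F(r)=\PP(|\mathbf X|>r)$ and
\[
j(u)=\chi(F^{-1}(u)),\qquad j(0)=j(1)=0 .
\]
The event $\{|\mathbf X|>r\}$ of probability $v$ has perimeter $j(v)$, and the ball of probability $v$ has perimeter $j(1-v)$. At $r=F^{-1}(u)$,
\begin{equation}\label{eq:jder}
j'(u)=V'(r),\qquad -j(u)j''(u)=V''(r)=1+(D-1)/r^2 .
\end{equation}
So $j$ is strictly concave, and $j\ge I$ by the Gaussian isoperimetric inequality. Let $p$ be the maximum point of $j$.

\begin{lemma}\label{lem:j}
{\rm(a)} $p>1/2$, and $j(u)<j(1-u)$ for $0<u<1/2$.

{\rm(b)} $|j(u)-\sqrt2\,I(u)|\le C/\sqrt D$ and $j(u)^2\le3\min(u,1-u)$.

{\rm(c)} If $1\le K\le cD$ and $\min(u,1-u)\ge e^{-K}$, then $|F^{-1}(u)-\sqrt D|\le C\sqrt K$, $|j'(u)|\le C\sqrt K$, and $-j(u)j''(u)\le2+C\sqrt{K/D}$.
\end{lemma}
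\begin{proof}
(a) On each side of the mode, $d(V'^2)/dV=2V''$, and $V''$ is larger on the left. So at equal values of $V$ the slope $|V'|$ is larger on the left, and the tail mass $\int e^{-V}dV/|V'|$ is smaller there. Both claims follow from this and strict concavity.

(b) $j(u)$ is the integral of the upper $u$-fraction of the quantiles of $V'(|\mathbf X|)$. The number $\sqrt2I(u)$ is the same integral for $N(0,2)$. Their difference is at most the $L^1$ Wasserstein distance between the two laws. Now
\[
V'(r)=\frac{r^2-D}{\sqrt D}-\frac{(r-\sqrt D)^2(r+\sqrt D)}{r\sqrt D}+\frac1r .
\]
The last two terms have $L^1$ norm $O(D^{-1/2})$. The first is within $O(D^{-1/2})$ of $N(0,2)$ in that distance, by the mean central limit theorem \cite{Gol}. The second bound follows from Cauchy--Schwarz, since $\E V'=0$ and $\E V'^2=\E V''\le3$.

(c) Use concentration of $|\mathbf X|$ and (\ref{eq:jder}).
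\end{proof}

For a finite union of intervals $S\subset(0,1)$, let $b(S)$ be the sum of $j$ over the boundary points of $S$. For a log-concave law on the line, some half-line has the least boundary measure among sets of given measure \cite{Bob96}. Thus
\begin{equation}\label{eq:line}
b(S)\ge\min\{j(|S|),\,j(1-|S|)\}.
\end{equation}

\begin{lemma}\label{lem:ray}
If $n\ge n_0$ and $|S\cap(p,1)|\le0.27$, then $b(S)\ge j(|S|)$.
\end{lemma}
\begin{proof}
By (\ref{eq:line}) and Lemma \ref{lem:j}(a), we may assume $|S|>1/2$. Let $S'$ be the complement of $S$.

Suppose $p$ lies in the closure of a component $(a,a')$ of $S'$. Slide this interval left until $a'=p$, or right until $a=p$ or $a'=1$. The sum $j(a)+j(a')$ is concave along the slide, so it is at least its smaller end value. An end value is either at least $j(p)$, or equals $j(x)$ with $|S|\le x\le p$. This proves the claim in this case.

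Otherwise let $x$ and $y$ be the lengths of $S'\cap(0,p)$ and $S'\cap(p,1)$. The boundary points nearest to $p$ give $b(S)\ge j(x)+j(1-y)$. By Lemma \ref{lem:j}(b) and concavity, for large $n$ we have $1-y\le p+0.27\le0.775$, $j'\ge-1.1$ on $(0,0.775]$, and $j(x)\ge2j(1/2)x\ge1.1x$. Therefore $b(S)\ge j(1-x-y)=j(|S|)$.
\end{proof}

\section{The Normalized Singular Values}\label{sec:ang}
Let $\sigma$ be the uniform probability on the sphere $\Sigma\subset\mathbb R^D$ of radius $\sqrt D$. Its singular values lie in $\Omega=\{s_1>\dots>s_m>0,\ |\mathbf s|^2=D\}$, with density proportional to $e^\Psi$. We denote this law by $\sigma$ too. By (\ref{eq:jder}), the radial curvature is close to $2$. We now show that the isoperimetric constant of $\Omega$ is slightly better, except in the far tails. Put $w(\mathbf s)=s_1-s_m$ and $Q_{\mathbf s}(\xi)=-\nabla^2\Psi(\mathbf s)[\xi,\xi]$, that is,
\[
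Q_{\mathbf s}(\xi)=(2\nu+1)\sum_k\frac{\xi_k^2}{s_k^2}+\sum_{k\ne l}\left[\frac{(\xi_k-\xi_l)^2}{(s_k-s_l)^2}+\frac{(\xi_k+\xi_l)^2}{(s_k+s_l)^2}\right].
\]

\begin{lemma}\label{lem:hess}
For $h>0$ put $a_{kl}=((s_k-s_l)^2+h^2)^{-1}$, $b_{kl}=((s_k+s_l)^2+h^2)^{-1}$, and
\[
G_k=\frac{2\nu}{s_k^2+h^2}+\frac2{s_k}\sum_{l=1}^m\big[a_{kl}(s_k-s_l)+b_{kl}(s_k+s_l)\big].
\]
Every unit vector $\xi\perp\mathbf s$ satisfies
\begin{equation}\label{eq:hess}
Q_{\mathbf s}(\xi)\ge\min_kG_k+8|\mathbf s|^2\min_{k,l}a_{kl}b_{kl}.
\end{equation}
\end{lemma}
\begin{proof}
Since $4b_{kk}\le s_k^{-2}$,
\[
Q_{\mathbf s}(\xi)\ge2\nu\sum_k\frac{\xi_k^2}{s_k^2+h^2}+\sum_{k,l}\big[a_{kl}(\xi_k-\xi_l)^2+b_{kl}(\xi_k+\xi_l)^2\big].
\]
Write $\xi_k=s_k\eta_k$ and use $a_{kl}-b_{kl}=4s_ks_la_{kl}b_{kl}$. The right side becomes
\[
\sum_kG_k\xi_k^2+4\sum_{k,l}a_{kl}b_{kl}s_k^2s_l^2(\eta_k-\eta_l)^2 .
\]
Finally, $\sum_{k,l}s_k^2s_l^2(\eta_k-\eta_l)^2=2|\mathbf s|^2|\xi|^2-2\langle\mathbf s,\xi\rangle^2=2|\mathbf s|^2$.
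\end{proof}

\begin{lemma}\label{lem:good}
For each $\eta>0$ there are $c_\eta>0$ and $n_\eta$ such that, for $n\ge n_\eta$, some open geodesically convex set $\Omega_0\subset\Omega$ has $\sigma(\Omega_0)\ge1-e^{-c_\eta\Lambda}$ and
\begin{equation}\label{eq:good}
Q_{\mathbf s}(\xi)\ge1-\eta\eps+\frac{0.1}{1+w(\mathbf s)^2/m}\qquad(\mathbf s\in\Omega_0,\ \xi\perp\mathbf s,\ |\xi|=1).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=\delta\sqrt\Lambda$, with $\delta=\delta(\eta)$ small. Let $\Omega_0$ be the radial projection onto $\Omega$ of the convex set of ordered positive vectors with $|s_k-\E s_k|<t$ for all $k$. It is geodesically convex, and its complement has measure at most $2me^{-t^2/2}\le e^{-t^2/4}$. Before projection, $||\mathbf s|-\sqrt D|\le t\sqrt m+1$ and $s_1\le C\sqrt n$. Hence all points of $\Omega_0$ satisfy $|s_k-\E s_k|\le Ct$.

First let $m\le y_0n$, with $y_0=y_0(\eta)$ small. Then
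\[
|s_k/\sqrt{2n}-1|\le C(\sqrt m+t)/\sqrt n\le C(y_0^{1/6}+\delta)\eps .
\]
Take $h=\sqrt m$. We get $G_k\ge2\nu/(s_k^2+m)-2\sqrt m/s_k\ge1-\eta\eps$. The last term of (\ref{eq:hess}) is at least $8D/[(w^2+m)(4s_1^2+m)]\ge m/(w^2+m)$. This gives (\ref{eq:good}).

For $m\ge y_0n$ we claim that $Q_{\mathbf s}(\xi)\ge1.1$ if $\delta$ is small and $n$ is large. Otherwise there is a sequence of counterexamples with $n\to\infty$, $m/n\to y\in(0,1]$ and $\max_k|s_k-\E s_k|=o(\sqrt n)$. Put $x_k=s_k/\sqrt{2n}$. By concentration and the Marchenko--Pastur and Bai--Yin theorems \cite{BS}, the empirical law of the $x_k^2$ tends to the Marchenko--Pastur law, and the extreme $x_k$ tend to $x_\pm=1\pm\sqrt y$.

Take $h=\tau\sqrt{2n}$ with $\tau>0$ fixed. The Stieltjes transform $g$ of the limit law satisfies
\[
\frac{1-y}z+2y\,g(z)=1-\frac{\sqrt{(z-x_-^2)(z-x_+^2)}}z .
\]
Therefore $G_k-G(x_k)\to0$, where, with $\zeta=x+i\tau$,
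\[
G(x)=1-\frac1x\,\Re\frac{\sqrt{(\zeta^2-x_-^2)(\zeta^2-x_+^2)}}\zeta .
\]
The convergence is uniform in $k$, because the summands of $G_k$, divided by $s_k$, extend smoothly to $s_k=0$. As $\tau\to0$, $G\to1$ uniformly on $[x_-,x_+]$. Indeed, the root is purely imaginary on this interval. When $y=1$, the real part in $G$ is also a smooth odd function of $x$ near $0$.

As $n\to\infty$ and then $\tau\to0$, the last term of (\ref{eq:hess}) tends to $4y/(x_+^2-x_-^2)^2=1/4$. So $\liminf Q_{\mathbf s}(\xi)\ge5/4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:needle}
Let $e^{-W}$ be a smooth probability density on an interval, with median $0$. Suppose $W''(t)\ge k+\beta/(1+t^2/m)$, where $1\le k\le2$ and $0\le\beta\le1$. Then every set of measure $u=\Phi(z)$ has boundary measure at least $(\sqrt k+c\beta\,y(z))I(u)$, where $y(z)=(\log x)/x$ and $x=e+z^2/m$.
\end{lemma}
\begin{proof}
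Let $f(u)$ be the density at the $u$-quantile $t(u)$, so that $-ff''=W''(t(u))$. Since half-lines are extremal and $y$ is even, it suffices to bound $f$.

Suppose that $\tilde f$ is positive on $(0,1)$, vanishes at $0$ and $1$, and satisfies $-\tilde f\tilde f''\le W''(t(u))$. Then $f\ge\tilde f$, because $f-\tilde f$ is concave wherever it is negative. The choice $\tilde f=I$ shows that $|t(u)|\le|z|$.

Now take $\tilde f=\alpha(z)I(u)$ with $\alpha=\sqrt k+c\beta y$. Then
\[
-\tilde f\tilde f''=\alpha(\alpha+z\alpha'-\alpha'')=k+c\beta\sqrt k\,(2y+zy'-y'')+c^2\beta^2y(y+zy'-y'').
\]
We have $2y+zy'=2/x+2e(\log x-1)/x^2$, while $y''$, $y^2$ and $yzy'$ are all $O(1/x)$. For small $c$ the expression is thus at most $k+\beta/x\le W''(t(u))$.
\end{proof}

\begin{proposition}\label{prop:ang}
There are absolute constants $c_1,c_2\in(0,1)$ with the following property for $n\ge n_0$. Put $\kappa=2+c_1\eps$. Every singular value event $E\subset\Sigma$ with $\sigma(E)=u$ has boundary measure (lower Minkowski content) at least
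\[
\omega(u)=\begin{cases}\sqrt\kappa\,I(u),&\min(u,1-u)\ge e^{-c_2\Lambda},\\ I(u)/2,&\text{otherwise}.\end{cases}
\]
\end{proposition}
\begin{proof}
The bound $I(u)/2$ holds for all sets, since $\Sigma$ has Ricci curvature $(D-2)/D\ge1/4$ \cite{BL}. For the other bound, regard $E$ as a subset of $\Omega$. Let $\sigma_0$ be $\sigma$ conditioned on $\Omega_0$, and put $u'=\sigma_0(E)=\Phi(z)$.

We use the following case of \cite[Theorem 1.2]{Kla}. Let $f$ be an integrable function with integral zero on a bounded geodesically convex manifold of dimension at least two and nonnegative Ricci curvature. Then the volume measure disintegrates into single points and measures with smooth log-concave densities on geodesic arcs, called needles, and $f$ has integral zero on almost every piece.

Apply this on $\Omega_0$ to $f=(1_E-u')e^\Psi$. No single points occur, since $f\neq0$. (For $m=2$, $\Omega_0$ is itself an arc.) Multiplying by $e^\Psi$, we write $\sigma_0$ as a mixture of densities $e^{-W}$ on arcs, each giving $E$ measure $u'$. A unit-speed great circle has acceleration $-\mathbf s/D$, and $\langle\mathbf s,\nabla\Psi\rangle=D-m$. Hence on each needle
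\[
W''\ge Q_{\mathbf s}(\dot{\mathbf s})+1-\frac mD\ge2-2\eta\eps+\frac{0.1}{1+w^2/m}.
\]

The norm and direction of $\mathbf X$ are independent, so $\int w\,d\sigma_0\le C\sqrt m$. By Markov's inequality, $w$ has mean at most $C\sqrt m$ on needles of total weight at least $1/2$. Parametrize such a needle from its median. The mean of $|t|$ is at most $1$ and $w$ is $\sqrt2$-Lipschitz, so $w\le C\sqrt m+\sqrt2|t|$. Lemma \ref{lem:needle} thus applies to these needles with an absolute $\beta>0$, and to the others with $\beta=0$. By Fatou's lemma, the $\sigma_0$-boundary measure of $E$ is at least
\[
\big(\sqrt{2-2\eta\eps}+c\,y(z)\big)I(u'),
\]
with $c$ independent of $\eta$. If $z^2\le\Lambda$, then $y(z)\ge y(\sqrt\Lambda)\ge cm\ell/\Lambda=c\eps$. Fix $\eta$ so small that the bracket exceeds $\sqrt2+c\eps$.

Let $c_2=\min(c_\eta/2,1/4)$. For $\min(u,1-u)\ge e^{-c_2\Lambda}$ we have $|u'-u|\le e^{-2c_2\Lambda}$. So $z^2\le\Lambda$ and, by concavity, $I(u')\ge(1-e^{-c_2\Lambda})I(u)$. Removing the conditioning therefore costs a factor $1-o(\eps)$.
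\end{proof}

\section{Events of Least Perimeter}\label{sec:iso}
Put $\lambda=c_3\Lambda$ and $L=c_4\lambda$. The absolute constant $c_3\le c_2$ is chosen small compared with $c_1$, and $c_4\le1/50$ is then chosen small. Note that $\sqrt{\lambda/D}\le\sqrt{c_3}\,\eps$.

Let $J$ equal $j$ on the \emph{window} $[e^{-6L},1-e^{-6L}]$, and continue it to $\mathbb R$ by its tangent lines. In the window $J''\le-1$. By Lemma \ref{lem:j}, for large $n$,
\begin{equation}\label{eq:J}
|J'|\le M:=C\sqrt L,\qquad -JJ''\le\kappa_0:=2+c_1\eps/2,\qquad \tfrac12e^{-12L}\le J\le1\ \text{ on }[0,1].
\end{equation}
The lower bound comes from $J(0)=\int_0^{e^{-6L}}u|j''(u)|du$ and its analogue at $1$. Outside the window, $J-j\le Ce^{-3L}$ on $[0,1]$. Since $I(u)/u\ge c\sqrt\lambda$ for $u\le e^{-\lambda/2}$, the choice of $c_4$ also ensures
\begin{equation}\label{eq:slope}
I(u)\ge200Mu\qquad(u\le e^{-\lambda/2}).
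\end{equation}
Define $T(x,N)=\sqrt{J(x)^2+N^2}-J(x)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:young}
tN\le T(x,N)+t^2J(x)\qquad(0\le t\le1,\ 0\le x\le 1).
\end{equation}

\begin{lemma}\label{lem:bob}
Let $n\ge n_0$. Let $g\in W^{1,1}(\Sigma)$ depend only on singular values, take values in $[0,1]$, and have mean $\bar g\in[e^{-L}/2,1-e^{-L}/2]$. Put $\mathcal D(g)=J(\bar g)-\int J(g)\,d\sigma$. Then
\[
\frac14\int(g-\bar g)^2d\sigma\le\mathcal D(g)\le\Big(1-\frac{c_1\eps}{20}\Big)\int T(g,|\nabla g|)\,d\sigma .
\]
\end{lemma}
\begin{proof}
Put $R_a(x)=J(a)+J'(a)(x-a)-J(x)\ge0$ and $R=R_{\bar g}$, so that $\mathcal D(g)=\int R(g)$. On $[0,1]$,
\begin{equation}\label{eq:R}
\tfrac14(x-\bar g)^2\le R(x)\le Ce^{12L}(x-\bar g)^2,
\end{equation}
which gives the first inequality.

For the second, smoothing by the heat kernel lets us assume that $g$ is real analytic and nonconstant. Replace $g$ by its decreasing rearrangement on $(0,1)$, and $|\nabla g|$ by $N=\omega|g'|$. By Proposition \ref{prop:ang} and the coarea formula, $N$ is at most the conditional mean of $|\nabla g|$ on the corresponding level set. As $T$ is convex and increasing in $N$, this replacement does not increase $\int T$.

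Since $du/u$ has mass $\lambda/2$ on $[e^{-\lambda},e^{-\lambda/2}]$, there are $u_1,u_2$ in that interval with
\begin{equation}\label{eq:cut}
u_1R(g(u_1))\le2\mathcal D(g)/\lambda,\qquad u_2R(g(1-u_2))\le2\mathcal D(g)/\lambda .
\end{equation}
Let $g_0$ be the continuous function that equals $g$ on $[u_1,1-u_2]$ and is constant on each of the two remaining tails. Then
\begin{equation}\label{eq:split}
\mathcal D(g)=\mathcal D(g_0)+\int[R(g)-R(g_0)]+R(\bar g_0).
\end{equation}
We bound the three terms in turn.

\emph{The middle part.} Let $f_t$ be the one-dimensional Ornstein--Uhlenbeck evolution of $f=g_0\circ\Phi$, with generator $\mathcal L$. Then $(\partial_t-\mathcal L)J(f_t)=-J''(f_t)f_t'^2$ and $(\partial_t-\mathcal L)f_t'=-f_t'$. By convexity of the Euclidean norm, $Z=(J(f_t)^2+\kappa_0f_t'^2)^{1/2}$ satisfies
\[
(\partial_t-\mathcal L)Z\le(-JJ''-\kappa_0)f_t'^2/Z\le0 .
\]
So the Gaussian mean of $Z$ at $t=0$ is at least its limit $J(\bar g_0)$. On the middle part $\kappa_0f'^2=(\kappa_0/\kappa)N^2$, and hence
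\[
\mathcal D(g_0)\le\sqrt{\kappa_0/\kappa}\int_{u_1}^{1-u_2}T\le\Big(1-\frac{c_1\eps}{12}\Big)\int_{u_1}^{1-u_2}T .
\]

\emph{The tails.} Consider $(0,u_1)$, the other tail being the same. Put $a=g(u_1)$, $h=|g-a|$, $t=Mh/(Mh+J(a))$ and $\phi=th$. We claim that $R_a(a\pm h)\le6M\phi$. If $Mh\ge J(a)/2$, this follows from $R_a\le2Mh$ and $t\ge1/3$. Otherwise $J\ge J(a)/2$ on $[a-h,a+h]$, and it follows from $R_a\le3h^2/J(a)$.

Now $R(a+h)+R(a-h)=2R(a)+R_a(a+h)+R_a(a-h)$ and $R\ge0$. Thus
\[
R(g)-R(a)\le R(a)+12M\phi .
\]
Next, $d\phi/dh\le2t$ and $t^2J(g)\le t^2(J(a)+Mh)=M\phi$. Integration by parts, (\ref{eq:slope}) and (\ref{eq:young}) give
\[
100M\int_0^{u_1}\phi\le\int_0^{u_1}\omega\Big|\frac{d\phi}{du}\Big|\le2\int_0^{u_1}tN\le2\int_0^{u_1}T+2M\int_0^{u_1}\phi .
\]
With (\ref{eq:cut}), this tail contributes at most $2\mathcal D(g)/\lambda+\frac14\int_0^{u_1}T$ to (\ref{eq:split}).

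\emph{The shift of the mean.} By Cauchy--Schwarz, (\ref{eq:R}) and (\ref{eq:cut}),
\[
(\bar g_0-\bar g)^2\le2e^{-\lambda/2}\int(g-g_0)^2\le Ce^{-\lambda/2}\mathcal D(g).
\]
So $R(\bar g_0)\le Ce^{12L-\lambda/2}\mathcal D(g)\le\mathcal D(g)/\lambda$.

Altogether $(1-5/\lambda)\mathcal D(g)\le(1-c_1\eps/12)\int T$. Since $1/\lambda=o(\eps)$ by (\ref{eq:scales}), the lemma follows.
\end{proof}

\begin{theorem}\label{th:iso}
There are absolute constants $c,n_0$ such that the following holds for $n\ge n_0$ and $2\le m\le n$. Let $A$ be a singular value event of probability $v\in[e^{-c\Lambda},1-e^{-c\Lambda}]$. Then
\begin{equation}\label{eq:iso}
\Per(A)\ge\min\{j(v),j(1-v)\}.
\end{equation}
Up to null sets, equality holds exactly for the complement of the Frobenius ball if $v<1/2$, for the ball if $v>1/2$, and for both if $v=1/2$. If $A$ is an outage event, then $\Per(A)\ge j(1-v)$, with equality only for the ball.
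\end{theorem}
\begin{proof}
We take $c\Lambda=L$ and assume $\Per(A)<\infty$. By the coarea formula, $A$ is an $L^1$ limit of superlevel sets of the analytic functions $P_t1_A$, $t\to0$, with convergence of perimeters. Almost every level set is smooth and, up to a set of surface measure zero, transversal to the rays from the origin. By Lemma \ref{lem:mono}, the approximation preserves outage events. We first treat such a regular set, allowing its probability $v$ to satisfy $\min(v,1-v)\ge\frac34e^{-L}$.

For $\theta\in\Sigma$, let $S_\theta=\{F(r):r\theta/\sqrt D\in A\}$. Denote its boundary points by $u_i(\theta)=F(r_i(\theta))$, and let $b=\sum_ij(u_i)$. The area formula and the triangle inequality give
\begin{equation}\label{eq:area}
\Per(A)\ge\int\sqrt{b^2+N^2}\,d\sigma,\qquad N=\sum_i\frac{\sqrt D}{r_i}|\nabla u_i| .
\end{equation}
Put $d(\theta)=|S_\theta\cap(p,1)|$. The values of $d$ for $A$ and for its complement add up to $1-p<1/2$. For a general event we pass to the complement if necessary, so that $\sigma(d\le1/4)\ge1/2$. For an outage event we always pass to the complement, so that $S_\theta=(0,|S_\theta|)$. In both cases we prove $\Per(A)\ge j(v)$ for the resulting set.

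The weight $\sqrt D/r_i$ in (\ref{eq:area}) is small at large radii, so we modify the section measure there. Let $\delta=e^{-\lambda}$, $\delta'=e^{-\lambda/2}$, and
\[
g(\theta)=|S_\theta\cap(\delta,1)|+\frac\delta{\delta'-\delta}\,|S_\theta\cap(\delta,\delta')|\in[0,1].
\]
By transversality, $g$ and $d$ lie in $W^{1,1}$. We have $|\nabla d|\le N$ and, by Lemma \ref{lem:j}(c), $|\nabla g|\le(1+C\sqrt{\lambda/D})N$. Let $a(\theta)$ be the largest boundary point of $S_\theta$ in $(0,\delta')$, or $0$ if there is none. Then
\[
e:=\big|g-|S_\theta|\big|\le\min(a,\delta).
\]
In particular $|\bar g-v|\le\int e\le\delta$. Put $\mathcal T=\int T(g,N)\,d\sigma$. Since $T(x,\alpha N)\le\alpha^2T(x,N)$ for $\alpha\ge1$, Lemma \ref{lem:bob} and the choice of $c_3$ yield
\begin{equation}\label{eq:DT}
\mathcal D(g)\le(1-c_1\eps/40)\,\mathcal T .
\end{equation}

Let $S^*$ agree with $S_\theta$ on $(a,1)$ and have no boundary point in $(0,\delta')$. Then $||S^*|-g|\le2a$, and $b\ge b(S^*)+200Ma$ by (\ref{eq:slope}). Lemmas \ref{lem:j}(b) and \ref{lem:ray}, with (\ref{eq:line}), give
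\[
b(S^*)\ge j(|S^*|)-e_1,\qquad e_1=CD^{-1/2}1_{\{d>0.27\}}.
\]
In the outage case we can take $e_1=0$. Also
\[
j(|S^*|)\ge J(|S^*|)-e_2,\qquad e_2=Ce^{-3L}1_{\{|g-\bar g|>e^{-L}/4\}},
\]
because $|S^*|$ lies in the window when the indicator vanishes. Hence $b\ge J(g)+2Me-e_1-e_2$. By convexity, $\sqrt{(J+x)^2+N^2}\ge J+T+x-xT/J$ for $x\ge0$. For $x=2Me$ we have $x/J\le4M\delta e^{12L}=o(\eps)$. Integrating, and using $J(\bar g)+M\int e\ge J(v)=j(v)$, we obtain
\begin{equation}\label{eq:almost}
\Per(A)\ge j(v)-\mathcal D(g)+(1-o(\eps))\mathcal T-\int(e_1+e_2)\,d\sigma .
\end{equation}

Chebyshev's inequality and Lemma \ref{lem:bob} give $\int e_2\le Ce^{-L}\mathcal T=o(\eps)\mathcal T$. For $e_1$, the function $f=(d-1/4)_+$ vanishes on half of $\Sigma$. Cheeger's inequality on $\Sigma$, followed by (\ref{eq:young}) with $t$ a small constant multiple of $f$, gives
\[
\int f^2\le C\int fN\le C\mathcal T+\frac12\int f^2 .
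\]
So $\int e_1\le C\mathcal T/\sqrt D=o(\eps)\mathcal T$, since $\eps\sqrt D=\sqrt{2m\Lambda}$. Now (\ref{eq:DT}) and (\ref{eq:almost}) show that
\[
\Per(A)\ge j(v)+c\,\eps\,\mathcal T .
\]
Passing to the limit proves both inequalities of the theorem.

If equality holds, then $\mathcal T\to0$ along the approximating sets. Since $T\ge\sqrt{1+N^2}-1$, also $\int N\to0$. This integral is the total angular variation of the indicator, so $A$ is radial. If its section had two consecutive boundary points in $(0,1)$, sliding them together in one of the two directions would strictly decrease $b$, by strict concavity. So $A$ is a ball or the complement of one, and Lemma \ref{lem:j}(a) determines which.
\end{proof}

The following example shows that $\Lambda$ is the correct scale for every shape of matrix.

\begin{theorem}\label{th:ex}
There are absolute constants $C_0,c,n_0$ such that the following holds for $n\ge n_0$ and $2\le m\le n$. If $v=e^{-K}$ with $K\ge C_0\Lambda$, then the event $A=\{s_1>t\}$ of probability $v$ satisfies
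\[
\Per(A)\le j(v)-cv/\sqrt K .
\]
In particular, {\rm(\ref{eq:iso})} fails for $A$.
\end{theorem}
\begin{proof}
Let $\chi_d$ and $F_d$ be the density and tail of the norm of a standard Gaussian vector in $\mathbb R^d$. Let $\psi_d(K)$ be the value of $(\chi_d/F_d)^2$ at the point where $F_d=e^{-K}$. It increases with $K$, and $\psi_D(K)=(j(v)/v)^2$.

Put $D'=2(m+n-1)$. Integrating out $s_2,\dots,s_m$ in (\ref{eq:Psi}), with the Laguerre normalizing constants, shows that $s_1$ has density
\[
\chi_{D'}(t)\,M_0\,\E\prod_{k=1}^{m-1}(1-\tilde s_k^2/t^2)_+^2,\qquad M_0=\binom{m+n-2}{m-1}.
\]
Here the $\tilde s_k$ are the singular values in the $(m-1)\times(n-1)$ model. The expectation increases with $t$ and is at most $1$. As $s_1$ is $1$-Lipschitz, $\Per(A)$ is at most this density. So $\Per(A)/v\le\chi_{D'}(t)/F_{D'}(t)$ and $v\le M_0F_{D'}(t)$, which gives
\begin{equation}\label{eq:haz}
(\Per(A)/v)^2\le\psi_{D'}(K+\log M_0),\qquad \log M_0\le Cm\ell .
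\end{equation}

Define $\Theta$ by $\Theta((x-1-\log x)/2)=(x-1)^2/x$ for $x\ge1$. Then $\Theta'=2(1+1/x)\le4$. Let $a=d-1$ and $U=\log(\max\chi_d/\chi_d)$. Beyond the mode, $U'^2=a\Theta(U/a)$ and $1\le U''\le2$. Hence $U'\le\chi_d/F_d\le U'+2/U'$. Since $c\le\max\chi_d\le C$, we get $|U-K|\le C\log K$ at the point where $F_d=e^{-K}$, and so
\[
|\psi_d(K)-a\Theta(K/a)|\le C\log K\qquad(K\ge C).
\]
With $x$ determined by $K/a=(x-1-\log x)/2$,
\[
\frac\partial{\partial a}\big[a\Theta(K/a)\big]=\Big(1+\frac1x\Big)\log x-2\Big(1-\frac1x\Big)\ge c\log\big(1+(K/a)^{3/2}\big).
\]
Indeed, the middle expression is positive for $x>1$, and it is asymptotic to $(x-1)^3/6$ at $1$ and to $\log x$ at infinity.

We have $D'\le4n$ and $D-D'\ge n$. Integrating in $a$ gives
\[
\psi_D(K)-\psi_{D'}(K+\log M_0)\ge cn\log\big(1+(K/n)^{3/2}\big)-Cm\ell-C\log K .
\]
Write $K=\alpha\Lambda$. Then $(K/n)^{3/2}=\alpha^{3/2}\eps^3$ and $\log K\le\log\alpha+m\ell$. By concavity of the logarithm and $n\eps^3=m\ell$, the right side is at least $(cm\ell-C)\log\alpha-Cm\ell$. This exceeds $1$ for $\alpha\ge C_0$ and $n\ge n_0$. Now use (\ref{eq:haz}) and $\psi_D(K)\le CK$.
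\end{proof}

\section{Joint Probability of Two Events}\label{sec:joint}
Let $\mathcal C_\rho(a,b)$ be the probability that $\mathbf X$ and $\mathbf Y$ lie in the Frobenius balls of probabilities $a$ and $b$, respectively. It is an integral of the one-row density of \cite{WA}, with $n$ replaced by $mn$. Let $\mathcal N_q(a,b)$ be the probability that two standard normal variables with correlation $q$ lie below $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$.

Fix a set $B$ with $b=\gamma(B)\in(0,1)$, and put
\[
u_t=P_t1_B,\qquad U_t(a)=\max_{\gamma(A)=a}\int_Au_t\,d\gamma .
\]
The function $u_t$ is analytic and nonconstant, and the maximum is attained by one of its superlevel sets. Let $\Gamma_t(a)$ be either $\mathcal C_{e^{-t}}(a,b)$ or $\mathcal N_{e^{-2t}}(a,b)$. Both are concave in $a$. The function $Z(t)=\max_a[U_t(a)-\Gamma_t(a)]$ is continuous and nonnegative, and $Z(0+)=0$.

\begin{lemma}\label{lem:comp}
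Suppose the maximum defining $Z(t)$ is attained at $a\in(0,1)$. Suppose also that the superlevel sets of $u_t$ of probability $a'$ near $a$ have perimeter at least $k(a')$, where $k\ge0$ is continuous. Then
\[
\limsup_{h\downarrow0}\frac{Z(t)-Z(t-h)}h\le k(a)^2\,\partial_a^2\Gamma_t(a)-\partial_t\Gamma_t(a).
\]
\end{lemma}
\begin{proof}
Let $x_h=U_t'(a+h)$, so that $\gamma(u_t>x_h)=a+h$, and let $A=\{u_t>x_0\}$. Using $A$ as a competitor at time $t-h$ bounds the left side by $\int_A\mathcal Lu_t\,d\gamma-\partial_t\Gamma_t(a)$, where $\mathcal L$ generates $P_t$. Maximality at $a$ gives
\[
\limsup_{h\downarrow0}\,(x_0-x_h)/h\ge-\partial_a^2\Gamma_t(a).
\]
Let $\vartheta_h$ equal $0$ below $x_h$ and $1$ above $x_0$, and be linear in between. Integration by parts, Cauchy--Schwarz and the coarea formula give, as $h\downarrow0$,
\[
\int\vartheta_h(u_t)\mathcal Lu_t\,d\gamma=-\frac1{x_0-x_h}\int_{x_h<u_t<x_0}|\nabla u_t|^2d\gamma\le-(k(a)^2-o(1))\frac{x_0-x_h}h .
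\]
The left side tends to $\int_A\mathcal Lu_t\,d\gamma$, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:joint}
{\rm(a)} Let $n\ge n_0$ and $2\le m\le n$. Then
\[
e^{-C\Lambda}\le\sup\big[\PP(\mathbf X\in A,\mathbf Y\in B)-\mathcal C_\rho(\gamma(A),\gamma(B))\big]\le e^{-c\Lambda},
\]
where the supremum is over $|\rho|<1$, singular value events $A$, and outage events $B$. The lower bound already holds with $A=B=\{s_1\le t\}$.

{\rm(b)} For all $2\le m\le n$, all $|\rho|<1$, and all singular value events $A$ and $B$,
\[
\PP(\mathbf X\in A,\mathbf Y\in B)\le\mathcal N_{|\rho|^2}(\gamma(A),\gamma(B))+\frac{C\arccos(|\rho|^2)}{\sqrt{mn}} .
\]
\end{theorem}
\begin{proof}
(a) Take $\Gamma_t(a)=\mathcal C_{e^{-t}}(a,b)$. The radial Ornstein--Uhlenbeck equation reads $\partial_t\Gamma=j(1-a)^2\partial_a^2\Gamma$. We always have $U_t(a)-\Gamma_t(a)\le\min(a,1-a)$. So whenever $Z(t)>e^{-L}$, the maximum is attained in $(e^{-L},1-e^{-L})$. The superlevel sets of $u_t$ are outage events by Lemma \ref{lem:mono}. By Theorem \ref{th:iso}, Lemma \ref{lem:comp} applies with $k(a)=j(1-a)$, and its right side is zero. Hence $Z$ never exceeds $e^{-L}$.

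For the lower bound, let $K=C_0\Lambda$, $v=e^{-K}$, and $\rho=\cos\theta$ with $\theta=e^{-K}$. Let $A=\{s_1\le t\}$ have probability $1-v$. Ledoux's inequality \cite{Led} states that
\[
\PP(\mathbf X\in A,\mathbf Y\notin A)\le\theta\Per(A)/\sqrt{2\pi}.
\]
Let $r=F^{-1}(v)$. We have $|\mathbf Y|\ge|\mathbf X|\cos\theta+\xi\sin\theta$, where $\xi$ is standard normal and independent of $\mathbf X$. Since $\chi$ decreases on $[r-1,r]$,
\[
\PP(|\mathbf X|\le r<|\mathbf Y|)\ge\chi(r)\int_0^1\PP(\xi\sin\theta>x+r\theta^2)\,dx\ge j(v)\Big(\frac\theta{\sqrt{2\pi}}-Cr\theta^2\Big).
\]
Here $j(v)\le Cv\sqrt K$ and $r\le Cn\le CK^3$. By Theorem \ref{th:ex}, the second of these probabilities exceeds the first by at least $c\theta v/\sqrt K\ge e^{-3K}$. Subtracting both from $1-v$ gives the claim.

(b) Every singular value event of probability $v$ has perimeter at least
\[
k(v)=(\sqrt2I(v)-C/\sqrt D)_+ .
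\]
In the range of Theorem \ref{th:iso}, this follows from Lemma \ref{lem:j}(b). Outside that range, or when $n<n_0$, we have $k(v)=0$ if $C$ is large enough, because $\Lambda\ge n^{1/3}$.

Take $\Gamma_t(a)=\mathcal N_q(a,b)$ with $q=e^{-2t}$. Differentiation gives $\partial_t\Gamma=2I(a)^2\partial_a^2\Gamma$ and $I(a)|\partial_a^2\Gamma|\le q/\sqrt{1-q^2}$. So the right side in Lemma \ref{lem:comp} is
\[
(2I^2-k^2)|\partial_a^2\Gamma|\le\frac C{\sqrt D}\,\frac q{\sqrt{1-q^2}} .
\]
If the maximum is attained at $a\in\{0,1\}$, then $Z(t)=0$ and the same bound on the upper left derivative is trivial. Integration in $t$ gives $Z(t)\le C\arccos(q)/\sqrt D$.
\end{proof}

By the central limit theorem, $\mathcal C_\rho\to\mathcal N_{|\rho|^2}$ as $mn\to\infty$. Thus the correlation $|\rho|^2$ in part (b) cannot be lowered.

\section{Application to Wireless MIMO Communication Systems}\label{sec:app}
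Let $\mathbf H(t)$ be a Rayleigh fading channel whose entries are independent and follow Clarke's model with maximum Doppler frequency $f_D$. Each real coordinate of $\mathbf X(t)=\sqrt2\,\mathbf H(t)$ then has a derivative of variance $2\pi^2f_D^2$, independent of $\mathbf X(t)$. For an event $A$ with piecewise smooth boundary, the multivariate Rice formula \cite{Lin} gives the mean number of entries into $A$ per unit time as
\[
\mathrm{LCR}(A)=\sqrt\pi\,f_D\Per(A).
\]
The average outage duration is $\gamma(A)/\mathrm{LCR}(A)$. Theorem \ref{th:iso} therefore has the following consequence.

\begin{corollary}
Let $n\ge n_0$ and $2\le m\le n$. Every outage event with piecewise smooth boundary and probability $v\in[e^{-c\Lambda},1-e^{-c\Lambda}]$ satisfies
\[
\mathrm{LCR}(A)\ge\sqrt\pi\,f_D\,j(1-v).
\]
Equality holds only for a threshold on the total channel power $|\mathbf H|^2$, which therefore has the longest average outage duration.
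\end{corollary}

We note three special cases, all for $n\ge n_0$.
\begin{itemize}
\item The bound covers every ordered eigen-channel, and the mutual information $\log\det(\mathbf I_m+\mathrm{SNR}\,\mathbf H\mathbf H^\dag)$ at every SNR. It is attained by orthogonal space-time block codes, whose output SNR is proportional to $|\mathbf H|^2$.
\item At $v=1/2$, every singular value event with piecewise smooth boundary is entered at least $(1-C/\sqrt{mn})f_D$ times per unit time. Among unrestricted events the minimum is $f_D/\sqrt2$.
\item By Theorem \ref{th:ex}, at exceedance probabilities below $e^{-C_0\Lambda}$ the beamforming gain $s_1^2$ has longer average excursions above its threshold than the total power has.
\end{itemize}

\section{Conclusion}\label{sec:con}
For large $n$, thresholds on the Frobenius norm have the least perimeter among singular value events until the probability reaches $\exp[-(m^2n\log^2(2n/m))^{1/3}]$, up to constant factors in the exponent. The same scale measures how far the joint probability of two outage events can exceed the Frobenius value. We have not computed the constants, so the exact optimality statements say nothing about a specific small system such as $2\times2$. The sharp constant in the transition, and the shape of the minimizers beyond it, remain open.

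\end{document}
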